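# Random Generators of Polynomial Ideals: Exact Thresholds and Success Probabilities over Small Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** Training data for learned polynomial solvers can be produced by multiplying a known basis $G$ by a random polynomial matrix $A$. A sample is valid if $AG$ and $G$ generate the same ideal. Kera, Pelleriti, Ishihara, Zimmer and Pokutta studied this event for zero-dimensional ideals in $n$ variables, over infinite or sufficiently large fields. We determine the exact number of rows that a generic $A$ needs for every nonzero ideal, which extends and corrects their theorem. Our main results hold over every finite field $\mathbb F_q$ and are uniform in $n$. For $r$ rows of degree at most $d\ge2$, we show that the success probability for a zero-dimensional ideal approaches an explicit Euler product as $dr$ grows, even when $q=d=2$. The degree of $G$ may be exponential in $dr$. This range is optimal up to the constant in the exponent, and the product formula fails for $d=1$.

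## 1 Introduction

Learning-based methods for Gröbner and border bases need many solved polynomial systems. Since solving is expensive, the systems are built backward: one samples a basis $G$ and forms $F=AG$. Kera et al. [2] ensure $\langle F\rangle=\langle G\rangle$ by taking $A$ left-invertible. This requires $|F|\ge|G|$, which is restrictive for border bases.

The ideal-invariant generator transform of [1, Theorem 4.5] removes that requirement. It states that a generic $A$ with $r>n$ rows preserves a zero-dimensional ideal, and that $r\le n$ rows do not suffice if $G$ is a border basis. Over $\mathbb F_p$, the accompanying corollary bounds the failure probability by $d_{\max}/p$, where $d_{\max}$ is an unspecified Gröbner degree bound. The transform, however, is used with $p\in\{7,31,127\}$ and with entries of small degree.

In this study, we analyze the transform without assuming that the field or the degree is large.

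**Contributions.**

1. **Exact row threshold.** For every nonzero ideal and every generating set, we find the generic threshold and the codimension of the failure locus (Theorem 3.1).
2. **Failure bounds uniform in $n$.** We bound the probability of extraneous solutions explicitly. For $d\ge2$ it is $O(q^{n-r})$ with an absolute constant, provided $\deg G\le q^{(d-1)r/6}$ up to a constant factor (Theorem 3.3).
3. **A limit law over every finite field.** We determine the success probability up to an error that vanishes when either $d\ge2$ or $r$ grows (Theorem 3.4). The hypothesis $d\ge2$ and an exponential bound on $\deg G$ are both necessary (Theorem 3.5).

The main idea is to count the possible extraneous components according to their Hilbert functions. A component of dimension $w$ in the closure by degree-$d$ equations costs only $w$ factors of $\deg F$. Sumset inequalities show that it imposes enough conditions to pay for them.

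**Further related work.** The threshold in Theorem 3.1 is Forster's bound on the number of generators [4], which is also the dimension of the symmetric algebra [5]. The proof of that theorem is a classical incidence argument, and our main contribution lies in the finite-field results. Kambe, Maeda and Vaccon [3] study a different question, the density of the outputs of left-invertible transforms.

Estimates for degenerate random systems [6] and for random combinations of equations [7] require the field size to exceed a Bézout number, which is exponential in the number of equations or variables. Poonen's sieve [8] and its extension by Bucur and Kedlaya [9] give Euler products over a fixed field as $d\to\infty$ with $n$ fixed. Our product has the form that this method predicts. What is new is its validity at fixed $d\ge2$ and its uniformity in $G$. The closest precedent for our count of components is the sieve over subvarieties of Bruce and Erman [10].

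## 2 Preliminaries

Let $R=K[x_1,\dots,x_n]$ with $n\ge1$. Let $I\ne0$ be generated by $G=(g_1,\dots,g_s)^\top$, and let $\delta\ge1$ bound the degrees of the $g_j$. We fix $d\ge1$ and consider
$$F=(f_1,\dots,f_r)^\top=AG,\qquad A\in R_{\le d}^{r\times s}.$$
Put $U_i=\sum_jR_{\le i}\,g_j$. Zero sets $V(\cdot)$ are taken in $\operatorname{Spec}R$, so they account for solutions over $\overline K$.

### 2.1 Local generators

For a prime $\mathfrak p$ with residue field $\kappa(\mathfrak p)$, let $M_{\mathfrak p}=I\otimes_R\kappa(\mathfrak p)$ and $\mu_{\mathfrak p}=\dim_{\kappa(\mathfrak p)}M_{\mathfrak p}$.

**Definition 2.1.** The *Forster number* of $I$ is $\rho(I)=\max_{\mathfrak p}\,(\mu_{\mathfrak p}+\dim R/\mathfrak p)$.

Outside $V(I)$ we have $\mu_{\mathfrak p}=1$. Hence a zero-dimensional ideal has $\rho(I)=\max\{n+1,\max_{P\in V(I)}\mu_P\}$. If it is also radical, then $\mu_P=n$ on $V(I)$.

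We say that $F$ *fails at* a closed point $P$ if its image does not span $M_P$. For $P\notin V(I)$ this means $P\in V(F)$. By Nakayama's lemma, $\langle F\rangle=I$ exactly when $F$ fails at no closed point.

### 2.2 The random model

When $K=\mathbb F_q$, we draw $A$ uniformly, so the $f_i$ are independent and uniform in $U_d$. We write
$$k=r-n,\qquad Q_P=q^{\deg P},\qquad \eta=\prod_{i\ge1}(1-q^{-i})>0.288,\qquad \theta=\Big(1+\frac\delta d\Big)q^{-(d-1)r/6}.$$
There are at most $q^{ne}/e$ closed points of degree $e$. For $r>n$, the zeta function of affine space gives $\prod_P(1-Q_P^{-r})=1-q^{-k}$.

## 3 The ideal-invariant generator transform

This section states the results. The proofs are in Appendices A–D.

### 3.1 The number of rows

**Theorem 3.1.** *Let $K$ be any field. The matrices $A\in\overline K[x_1,\dots,x_n]_{\le d}^{r\times s}$ with $\langle AG\rangle\ne\langle G\rangle$ form a constructible set of codimension exactly $\max\{0,\,r-\rho(I)+1\}$. In particular, a generic $A$ preserves $I$ if and only if $r\ge\rho(I)$.*

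**Remark 3.2.** Local complete intersections of any dimension have $\rho(I)=n+1$. This covers the vanishing ideals sampled in [1]. Part 2 of [1, Theorem 4.5] is nevertheless false as stated. The ideal $\langle x_1,x_2\rangle^3\subset K[x_1,x_2]$ needs four generators, so no matrix with three rows preserves it.

### 3.2 Failure bounds

From now on, $K=\mathbb F_q$ and $r>n$.

**Theorem 3.3.** *Let $I$ be any nonzero ideal, and let $\varepsilon=\Pr[V(F)\ne V(I)]$.*

1. *For every $d\ge1$,*
$$\varepsilon\le q^{-k}\Big(1+\frac{8}{7\eta^2}\sum_{m=1}^n\Big(\frac{\delta+d}{q^k}\Big)^m\Big).$$
2. *If $d\ge2$ and $\theta\le1$, then $\varepsilon\le-\ln(1-q^{-k})+17\eta^{-3}\theta q^{-k}$.*
3. *With $\alpha=q^{-r}|\mathbb F_q^n\setminus V(I)|$, we have $\varepsilon\ge\alpha/(1+\alpha)$.*
4. *If $I$ is zero-dimensional, then*
$$\varepsilon\le\Pr[\langle F\rangle\ne I]\le\varepsilon+\sum_{P\in V(I)}\frac{q^{\mu_P-r}}{q-1}.$$

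For example, take $q=31$, $d=1$, $\delta=2$ and $r=n+1$, and let $I$ be the vanishing ideal of at most six rational points. Parts 1, 3 and 4 place the success probability between $0.957$ and $0.969$ for every $n\ge3$.

### 3.3 The success probability

The following theorem is our main result.

**Theorem 3.4.** *There is an absolute constant $C$ such that the following hold for all $q$, $n$, $G$ and $d\ge2$.*

1. *Let $I$ be zero-dimensional, let $V(I)$ consist of $\nu\ge1$ closed points, and let $r\ge\rho(I)$. Put*
$$E=(1-q^{n-r})\prod_{P\in V(I)}\ \prod_{i=1}^{\mu_P-1}\big(1-Q_P^{\,i-r}\big).$$
*Then*
$$\big|\Pr[\langle F\rangle=I]-E\big|\le C\theta+C\exp\Big(-\frac{\sqrt{(d-1)r}}{48\log_2(4\nu)}\Big).$$
2. *For every nonzero ideal $I$ and every $r>n$,*
$$\Big|\Pr[V(F)=V(I)]-\prod_{P\notin V(I)}(1-Q_P^{-r})\Big|\le C\theta+Ce^{-\sqrt{(d-1)r}/96}.$$

A border basis of the vanishing ideal of $\nu$ rational points has degree at most $\nu$. So for the bases sampled in [1], with $r=n+1$ and with $q$, $\nu$ and $d\ge2$ fixed,
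$$\lim_{n\to\infty}\Pr[\langle F\rangle=I]=(1-q^{-1})\prod_{i\ge2}(1-q^{-i})^{\nu}.$$
Taking $G=(1)$ in part 2 shows that $n+1$ random quadratic polynomials have no common zero in $\overline{\mathbb F}_q^{\,n}$ with probability tending to $1-1/q$.

### 3.4 Sharpness

**Theorem 3.5.** *Fix $q$.*

1. *For all $d\ge1$ and $r>n$, put $\sigma=(d+1)r+1$. The ideal $\langle x_1,\dots,x_n\rangle$ has a generating set of degree at most $2\sigma q^\sigma$ for which $V(F)\ne V(I)$ for every $A$, although $E\ge\eta$.*
2. *Let $d=1$. There are $k\ge1$ and $\gamma>0$ such that, for every $n\ge2$ and $r=n+k$, some maximal ideal has a generating set of degree at most $q^2+q+3$ with $\Pr[\langle F\rangle=I]\ge E+\gamma$.*

Thus the range $\log_q\delta=O(dr)$ in Theorems 3.3(2) and 3.4 has the best possible order, and $d=2$ is the smallest degree at which the limit law holds.

## 4 Conclusion

The Forster number is the exact row threshold of the generator transform. Above that threshold, quadratic entries already make the success probability asymptotically a product of local probabilities, over any finite field.

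**Limitations and future work.** The error in Theorem 3.4(1) tends to zero only when $\log(4\nu)=o(\sqrt{dr})$, and we do not claim that this condition is optimal. For positive-dimensional ideals, our finite-field estimates concern equality of zero sets. We also assume a uniform $A$, whereas the experiments in [1] use sparse entries.

## Appendix A. The number of rows: Proof of Theorem 3.1

Let $S$ be a matrix whose columns generate the syzygies of $G$. The closed sets $X_j=\{\mu_{\mathfrak p}\ge j\}$ are defined by minors of $S$, and $\rho(I)$ is the maximum of $j+\dim X_j$ over the nonempty $X_j$. Hence $\rho=\rho(I)$ is unchanged by field extension, and we may assume $K=\overline K$. Define
$$\Gamma=\{(x,[y])\in\mathbb A^n\times\mathbb P^{s-1}: y^\top S(x)=0\}.$$
Its fiber over $x$ is the projective space of linear forms on $M_x$, so $\dim\Gamma=\rho-1$. By Nakayama's lemma, $\langle AG\rangle\ne I$ exactly when $A(x)y=0$ at some point of $\Gamma$.

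Since $d\ge1$, the monomials $x^ay_j$ with $|a|\le d$ embed $\Gamma$ as a locally closed subset of a projective space. The rows of $A$ are arbitrary linear forms on that space. The failure locus is the image of
$$\Sigma=\{(A,(x,[y])):(x,[y])\in\Gamma,\ A(x)y=0\},$$
so it is constructible. Fix a component $\Gamma_0$ of $\Gamma$ of dimension $\rho-1$.

Suppose $r\le\rho-1$. Then $r$ general hyperplanes meet the closure of $\Gamma_0$ in dimension $\rho-1-r$, and they meet its boundary in smaller dimension. So they meet $\Gamma_0$, and the codimension is zero.

Suppose $r\ge\rho$, and let $a$ be the dimension of the space of matrices. The set $\Sigma$ is a vector bundle of rank $a-r$ over $\Gamma$, so its image has dimension at most $a-r+\rho-1$. The part of $\Sigma$ over $\Gamma_0$ is irreducible of exactly this dimension. General hyperplanes through a fixed point of $\Gamma_0$, $r$ in number, cut $\Gamma_0$ in a nonempty finite set. The projection of this part therefore has a nonempty finite fiber, and so it preserves dimension. ∎

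## Appendix B. Extraneous components

A *subvariety* is an irreducible closed subset of $\operatorname{Spec}R$. It need not be geometrically irreducible, and its degree is taken over $\overline{\mathbb F}_q$. For a finite-dimensional subspace $B\subset R$ and a subvariety $Z$, let $B(Z)$ consist of the elements of $B$ that vanish on $Z$. Put $h_B(Z)=\dim B/B(Z)$ and $h_i=h_{R_{\le i}}$.

### B.1 Counting flats

**Definition B.1.** A subvariety $Z\subset Y$ is a *$B$-flat* of $Y$ if it is a component of $Y\cap V(B(Z))$.

**Lemma B.2.** *Let $Y$ be a subvariety and let $B\subset R_{\le D}$ with $D\ge1$. Summing over the $B$-flats of codimension $c$ in $Y$,*
$$\sum_Z\deg Z\cdot q^{-c\,h_B(Z)}\le\eta^{-1}D^c\deg Y.$$

*Proof.* Draw $b_1,\dots,b_c\in B$ independently and uniformly. We intersect successively and discard improper intersections, as in the Stückrad–Vogel procedure. Let $\mathcal C_0=\{Y\}$. Let $\mathcal C_{i+1}$ consist of the components of $W\cap V(b_{i+1})$ for those $W\in\mathcal C_i$ with $b_{i+1}\notin B(W)$. The members of $\mathcal C_i$ have codimension $i$. By Bézout's inequality, their degrees sum to at most $D^i\deg Y$.

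Fix a flat $Z$ of codimension $c$. Condition on $b_1,\dots,b_c\in B(Z)$, an event of probability $q^{-ch_B(Z)}$. Suppose that $i<c$ and that some $W\in\mathcal C_i$ contains $Z$. Then $Z$ is a component of $W\cap V(B(Z))$ of codimension $c-i$ in $W$. Krull's height theorem gives $\dim B(Z)/B(W)\ge c-i$. Hence, given $b_1,\dots,b_i$, some member of $\mathcal C_{i+1}$ contains $Z$ with probability at least $1-q^{-(c-i)}$.

It follows that $\Pr[Z\in\mathcal C_c]\ge\eta q^{-ch_B(Z)}$. Now take the expected total degree of $\mathcal C_c$. ∎

### B.2 Growth of Hilbert functions

Call a subvariety $W$ *free* if it is a closed point with $h_d(W)=\deg W$. Rational points are free.

Products of subspaces denote spans of products. We use the linear Kneser theorem [11]: if $L_1,L_2$ are nonzero $H$-subspaces of a finite separable extension of a field $H$, then
$$\dim_HL_1L_2\ge\dim_HL_1+\dim_HL_2-\dim_H\operatorname{Stab}(L_1L_2),$$
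where $\operatorname{Stab}(L)=\{z:zL\subset L\}$. In positive dimension, we pass to sumsets by a valuation, as in [12], and use the triangulation idea of [13].

**Lemma B.3.** *Let $d\ge2$, let $W$ be a non-free subvariety of dimension $w$, and put $w^+=\max\{w,1\}$. Then*
$$h_d(W)\ge\big(1+w^+(d-1)/2\big)\,h_1(W).$$

*Proof.* Let $L$ be the image of $R_{\le1}$ in the function field $\kappa$ of $W$. Then $h_i(W)=\dim L^i$.

**Case $w=0$.** The subfield $H=\operatorname{Stab}(L^d)$ lies in $L^d\ne\kappa$. Since $L$ contains $1$ and generates $\kappa$, we have $a:=\dim_HHL\ge2$. Also $(HL)^d=L^d$, so $(HL)^i$ has stabilizer $H$ for $1\le i\le d$. Repeated use of Kneser's theorem gives
$$\dim_HL^d\ge d(a-1)+1\ge(d+1)a/2.$$
Multiplying by $[H:\mathbb F_q]$ proves the claim.

**Case $w\ge1$.** Choose $w$ coordinates that are algebraically independent in $\kappa$. Extend their lexicographic monomial valuation to a valuation $v:\kappa^\times\to\mathbb Q^w$. For a finite-dimensional subspace $J\subset\kappa$, put
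$$J_\alpha=\{f\in J:v(f)\ge\alpha\}/\{f\in J:v(f)>\alpha\},$$
so that $\dim J=\sum_\alpha\dim J_\alpha$. The finite set $\mathcal A=\{\alpha:L_\alpha\ne0\}$ contains $0$ and the unit vectors. Triangulate its convex hull with vertex set exactly $\mathcal A$.

Each $\beta\in d\cdot\operatorname{conv}\mathcal A$ is uniquely a sum $\sum_\alpha c_\alpha(\beta)\alpha$ whose coefficients are nonnegative, add up to $d$, and are supported on a simplex of the triangulation. Let $\mathcal X$ be the set of $\beta$ whose coefficients are integers.

If $\beta\in\mathcal X$ and $c_\alpha(\beta)\ge1$, then $\beta-\alpha$ is the value of a product of $d-1$ elements of $L$. Multiplication by this product embeds $L_\alpha$ in $(L^d)_\beta$. Therefore
$$\dim L^d\ge\sum_{\beta\in\mathcal X}\sum_{\alpha}\frac{c_\alpha(\beta)}d\dim L_\alpha\ge\frac1{w+1}\binom{w+d}d\dim L.$$
For the last step, each $\alpha$ is a vertex of a $w$-simplex. That simplex supports $\binom{w+d}d$ points of $\mathcal X$, on which $c_\alpha/d$ has mean $1/(w+1)$.

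The factor obtained equals $\prod_{i=2}^d(1+w/i)$. It is convex in $w\ge0$ and takes the values $1$ and $(d+1)/2$ at $w=0$ and $w=1$. So it is at least $1+w(d-1)/2$ for $w\ge1$. ∎

### B.3 Bounds on components

Call a component $Z$ of $V(F)$ *extraneous* if $Z\not\subset V(I)$. One exists exactly when $V(F)\ne V(I)$. Put $D=\delta+d\ge2$. We use three facts.

- Since $F\subset U_d(Z)$, an extraneous component $Z$ is a $U_d$-flat of every subvariety that contains it.
- A fixed $Z\not\subset V(I)$ lies in $V(F)$ with probability $q^{-rh_{U_d}(Z)}$. Moreover $h_{U_d}(Z)\ge h_d(Z)$, as one sees by multiplying by some $g_j$ that is nonzero on $Z$.
- The *span* of $Z$, the smallest affine subspace defined over $\mathbb F_q$ that contains it, has dimension $m=h_1(Z)-1$. There are at most $\eta^{-1}q^{(m+1)(n-m)}$ such subspaces of dimension $m$.

**Proposition B.4.** *For $1\le m\le n$, the probability of an extraneous component with an $m$-dimensional span is at most $\frac87\eta^{-2}D^mq^{-k(m+1)}$.*

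*Proof.* Apply Lemma B.2 in each possible span, using $h_{U_d}(Z)\ge m+1$. The probability is at most
$$\eta^{-2}q^{(m+1)(n-m)}\sum_{c=0}^mD^cq^{-(r-c)(m+1)}.$$
Consecutive terms have ratio $Dq^{m+1}\ge8$, so the sum is at most $8/7$ times its last term. ∎

**Proposition B.5.** *If $d\ge2$ and $\theta\le1$, the probability of a non-free extraneous component is at most $17\eta^{-3}\theta q^{-k}$.*

*Proof.* Given such a component $Z$, choose a component $W\supset Z$ of $V(R_{\le d}(Z))$. Then $R_{\le d}(W)=R_{\le d}(Z)$. Thus $W$ and $Z$ have the same $h_d$ and the same span $\Lambda$, of dimension $m\ge1$. The subvariety $W$ is an $R_{\le d}$-flat of $\Lambda$. It is non-free, because $W=Z$ if $w:=\dim W$ is zero.

First fix $W$. By Lemma B.2, the probabilities of the corresponding $Z$ sum to at most
$$\eta^{-1}\deg W\sum_{c=0}^wD^cq^{-(r-c)h_d(W)}\le\tfrac87\eta^{-1}\deg W\cdot D^wq^{-(r-w)h_d(W)}.$$
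Next write $r-w=(m-w)+(r-m)$ and sum over the $w$-dimensional $W$ with span $\Lambda$. Lemma B.2 for $R_{\le d}$ and Lemma B.3 give the bound
$$\tfrac87\eta^{-2}D^wd^{m-w}q^{-(r-m)(m+1)(1+w^+(d-1)/2)}.$$
Finally, sum over $\Lambda$, $m$ and $w$. Since $(r-m)(m+1)\ge r$, the total is at most
$$\tfrac87\eta^{-3}\sum_{m=1}^nq^{-k(m+1)}d^m\sum_{w\ge0}x^{w^+},\qquad x=\frac Dd\,q^{-(d-1)r/2}=\theta q^{-(d-1)r/3}.$$
As $x\le2^{-2/3}$, the sum over $w$ is at most $3.71x$. The inequality $d^3\le2^{d+2}$ for integers $d\ge2$ gives $d/q\le q^{(d-1)/3}$. So the sum over $m$ is at most
$$q^{-k}\sum_{m=1}^{r-1}q^{(d-1)m/3}\le3.85\,q^{-k}q^{(d-1)r/3}.$$
The claim follows from $\frac87\cdot3.71\cdot3.85<17$. ∎

### B.4 Proof of Theorem 3.3

1. Rational points contribute at most $q^{-k}$. Add the bounds of Proposition B.4.

2. Free points contribute at most $\sum_{e\ge1}q^{-ke}/e=-\ln(1-q^{-k})$. Add the bound of Proposition B.5.

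3. Let $X$ count the rational zeros of $F$ outside $V(I)$. Any two distinct rational points outside $V(I)$ impose independent conditions on $U_1$. Hence $\mathbb EX=\alpha$ and $\mathbb EX^2\le\alpha+\alpha^2$. Apply the Cauchy–Schwarz inequality.

4. The first inequality is clear. For $P\in V(I)$, choose members of $G$ that form a basis of $M_P$. In this basis, $F$ has coordinate matrix $C_0+C_1$. Here $C_0\in\mathbb F_q^{r\times\mu_P}$ consists of the constant terms of the corresponding columns of $A$, and $C_1$ depends only on the other coefficients. Condition on $C_1$. An affine $\kappa(P)$-subspace of dimension $i$ contains at most $q^i$ points of $\mathbb F_q^r$, since it projects injectively to some $i$ coordinates. So column $i+1$ lies in the span of the earlier columns with probability at most $q^{i-r}$. Sum over $0\le i<\mu_P$ and over $P$. ∎

## Appendix C. The success probability

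We work in the setting of Theorem 3.4(1). All implied constants are absolute. Put
$$N=\big\lfloor\sqrt{(d-1)r}/6\big\rfloor,\qquad\tau=\log_2(4\nu),\qquad u=N/\tau.$$
It suffices to prove the error bound $O(\theta+e^{-u/8})$. We may therefore assume $\theta\le1$ and $u\ge1$. Then $N\ge2$ and $4\nu\le2^N$.

For every closed point, define
$$\pi_P=\prod_{i=0}^{\mu_P-1}(1-Q_P^{i-r}),\qquad\lambda_P=\sum_{i=0}^{\mu_P-1}Q_P^{i-r}.$$
Then $E=\prod_P\pi_P$ and $1-\lambda_P\le\pi_P\le e^{-\lambda_P}$. Since $\mu_P\le r$, we also have $\lambda_P\le2^{1-\deg P}\le1$.

**Lemma C.1.** *Let $\varphi:I\to T$ be a surjection of $R$-modules with $\varphi(U_d)\ne T$. Then $\dim\varphi(U_{i+1})>\dim\varphi(U_i)$ for $0\le i<d$.*

*Proof.* Equality would make $\varphi(U_i)$ a submodule containing $\varphi(G)$, hence all of $T$. ∎

**Lemma C.2.** *Let $\Omega$ be a finite-dimensional $\mathbb F_q$-subspace of a vector space over an extension field $\kappa$. Summing over the $c$-dimensional $\kappa$-subspaces $H$ spanned by elements of $\Omega$,*
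$$\sum_Hq^{-c\dim(\Omega/(\Omega\cap H))}\le\eta^{-1}.$$

*Proof.* Each summand is the probability that $c$ independent uniform elements of $\Omega$ lie in $H$. An $i$-dimensional $\kappa$-subspace of $H$ meets $\Omega\cap H$ in $\mathbb F_q$-codimension at least $c-i$. So, given that the elements lie in $H$, they span it with probability at least $\eta$. These spanning events are disjoint. ∎

### C.1 Points of large degree

**Proposition C.3.** *The probability that $F$ fails at some point of degree greater than $N$ is $O(\theta+\nu2^{-N})$. Moreover, $\sum_{\deg P>N}\lambda_P=O(\nu2^{-N})$.*

*Proof.* The second claim follows from the bound on $\lambda_P$ and from $\sum_{e>N}q^{-ke}\le2^{-N}$.

A failure at $P\notin V(I)$ yields an extraneous component through $P$. It is either non-free, or free and equal to $P$. By Proposition B.5, such failures with $\deg P>N$ have total probability $O(\theta+2^{-N})$.

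Now fix $P\in V(I)$ with $\deg P>N$. Put $\mu=\mu_P$, and let $\Omega_i$ be the image of $U_i$ in $M_P$. If $F$ fails at $P$, its image lies in a $\kappa(P)$-hyperplane $H$ spanned by elements of $\Omega_d$. For a fixed $H$ this has probability $q^{-rt_d}$, where $t_i=\dim\Omega_i/(\Omega_i\cap H)$. By Lemma C.2 with $c=\mu-1\le r-1$, the hyperplanes with $t_d>N$ contribute at most $\eta^{-1}q^{-N}$.

Suppose $t_d\le N$. Lemma C.1 for $T=M_P/H$ gives $t_d\ge t_0+d$. Let $H_0$ be the $\kappa(P)$-span of $\Omega_0\cap H$, and let $c$ be its dimension. Then $\Omega_0\cap H_0=\Omega_0\cap H$. Since $\Omega_0$ spans $M_P$, we have $1\le\mu-c\le t_0\le N$.

There are at most $N^3$ triples $(c,t_0,t_d)$. For each, Lemma C.2 allows at most $\eta^{-1}q^{ct_0}\le\eta^{-1}q^{rt_0}$ choices of $H_0$. Applied in $M_P/H_0$, it then allows at most $\eta^{-1}q^{N^2}$ choices of $H$. These hyperplanes contribute at most $\eta^{-2}N^3q^{N^2-dr}=O(2^{-N})$. Summing over $P\in V(I)$ finishes the proof. ∎

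### C.2 Points of small degree

Let $\mathcal S$ be any set of points of $V(I)$ of degree at most $N$. Let $\mathcal P$ consist of $\mathcal S$ and all closed points outside $V(I)$ of degree at most $N$. For $j\in\mathbb Z_{\ge0}^{\mathcal P}$, put
$$|j|=\sum_Pj_P\deg P,\qquad\omega_j=\prod_PQ_P^{j_P(j_P-1)/2}.$$
A *quotient of type $j$* is a choice of $\kappa(P)$-subspaces $H_P\subset M_P$ of codimension $j_P$. It gives a module $T=\bigoplus_PM_P/H_P$ of $\mathbb F_q$-dimension $|j|$. The natural map $\varphi:I\to T$ is onto by the Chinese remainder theorem. Call the quotient *defective* if $\varphi(U_d)\ne T$.

At fixed $d$, defective quotients cannot be excluded by interpolation. The next lemma shows that their total weight is small.

**Lemma C.4.** *Summing over the defective quotients with $|j|\le2N$,*
$$\sum\omega_j\,q^{-r\dim\varphi(U_d)}\le q^{-4N^2}.$$

*Proof.* Put $\ell=2N$. Write $T=T'\oplus T''$, where the support $S'$ of $T'$ lies outside $V(I)$ and the support $S''$ of $T''$ lies in $\mathcal S$. Then $T'=\prod_{P\in S'}\kappa(P)$, and the first component of $\varphi$ is the restriction of the evaluation map $\psi:R\to T'$.

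Let $L'\subset R_{\le1}$ consist of the polynomials vanishing on $S''$, and let $U'=U_0\cap\ker\psi$. These subspaces have codimension at most $\ell$ in $R_{\le1}$ and $U_0$, respectively. Put $b'=\dim\psi(L')$ and $b''=\dim\varphi(U')$.

**Rank.** We have $\varphi(L'U_0)\subset T'$ and $\varphi(U')\subset T''$. After extending scalars to $\overline{\mathbb F}_q$, some element of $U_0$ is nonzero at every geometric point of $S'$. Multiplication by it shows that $\dim\varphi(L'U_0)\ge b'$. Thus $\dim\varphi(U_1)\ge b'+b''$, and Lemma C.1 gives
$$\dim\varphi(U_d)\ge b'+b''+d-1.\tag{C.1}$$

**Discrete data.** There are at most $(\ell+1)^2\le q^{\ell^2}$ pairs $(b',b'')$, and at most $(\nu+1)^\ell\le q^{\ell^2}$ choices of $j|_{\mathcal S}$. Fix these data. This also fixes $S''$ and $L'$.

**Choices of $S'$.** There are at most $2^\ell$ lists of degrees for its points, and each list determines $T'$ as an abstract algebra. The set $S'$ is then determined by the linear map $\psi|_{R_{\le1}}$. There are at most $q^{\ell^2}$ choices for $\psi(L')$, at most $q^{(n+1)b'}\le q^{rb'}$ for the map on $L'$, and at most $q^{\ell^2}$ for the map on a complement. This gives at most $q^{rb'+3\ell^2}$ sets $S'$. Fixing one also fixes $U'$.

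**Choices of the $H_P$ on $S''$.** Write $S''=\{P_1,\dots,P_a\}$ and identify $T''$ with $\bigoplus_iT_i$, where $T_i=\kappa(P_i)^{j_{P_i}}$. Choose $Y=\varphi(U')$ in at most $q^{\ell^2}$ ways. Consider the tuples of $\kappa(P_i)$-linear maps $\varphi_i:M_{P_i}\to T_i$ that jointly send $U'$ into $Y$. They form an $\mathbb F_q$-vector space, whose dimension we bound.

Let $Y_i\subset T_i$ consist of the $i$-th components of those elements of $Y$ whose earlier components vanish. Then $\sum_i\dim Y_i=b''$. If $\varphi_1=\dots=\varphi_{i-1}=0$, then $\varphi_i(U')\subset Y_i$. The space $M_{P_i}$ has a basis made of at most $r$ images of elements of $U'$ and at most $\ell$ further vectors. So such $\varphi_i$ lie in a space of $\mathbb F_q$-dimension at most $r\dim Y_i+\ell\dim T_i$. Summing over $i$ bounds the dimension of the space of tuples by $rb''+\ell^2$. This step therefore has at most $q^{rb''+2\ell^2}$ choices.

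Finally, $\omega_j\le q^{\ell^2}$. Multiplying the counts and using (C.1), we find that the sum is at most $q^{8\ell^2-(d-1)r}\le q^{32N^2-36N^2}$. ∎

The remaining step is a truncated Möbius inversion in the manner of Brun's sieve, with Rankin's trick for the tail.

**Proposition C.5.** *With $\lambda(\mathcal S)=\sum_{P\in\mathcal S}\lambda_P$,*
$$\Big|\Pr[F\text{ fails nowhere on }\mathcal P]-\prod_{P\in\mathcal P}\pi_P\Big|\le2^{1-u}e^{4\lambda(\mathcal S)+2}+q^{-4N^2}.$$

*Proof.* Let $a_P$ be the $\kappa(P)$-codimension of the span of $F$ in $M_P$. Let $X_j$ be $\omega_j$ times the number of quotients of type $j$ with $\varphi(F)=0$. In terms of Gaussian binomial coefficients, $X_j=\omega_j\prod_P\binom{a_P}{j_P}_{Q_P}$.

Consider the set $\mathcal D=\{(P,i):P\in\mathcal P,\ 0\le i<a_P\}$. Give $(P,i)$ the weight $Q_P^i$, and give a subset the product of the weights of its elements. By the $q$-binomial theorem, $X_j$ is the total weight of the subsets with $j_P$ elements over each $P$. We claim that
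$$\Big|\mathbf 1_{\mathcal D=\emptyset}-\sum_{|j|\le N}(-1)^{\sum_Pj_P}X_j\Big|\le\sum_{N<|j|\le2N}X_j.\tag{C.2}$$
This is clear if $\mathcal D$ is empty. Otherwise fix $(P,0)\in\mathcal D$, which has weight one. Subsets that differ only in this element cancel in pairs. A subset is left over only if adding $(P,0)$ moves $|j|$ from $[0,N]$ into $(N,2N]$. This proves (C.2).

Write $\mathbb EX_j=x_j+y_j$, where $x_j$ is $\omega_jq^{-r|j|}$ times the number of all quotients of type $j$. Then $y_j\ge0$, and only defective quotients contribute to $y_j$. The $q$-binomial theorem also gives
$$\sum_jx_j\prod_Pz_P^{j_P}=\prod_{P\in\mathcal P}\prod_{i=0}^{\mu_P-1}(1+Q_P^{i-r}z_P).\tag{C.3}$$
At $z_P=-1$ this equals $\prod_{P\in\mathcal P}\pi_P$. By (C.2) and Lemma C.4, the error in the proposition is at most $2\sum_{|j|>N}x_j+q^{-4N^2}$.

Put $t=2^{1/\tau}\le\sqrt2$. Substituting $z_P=t^{\deg P}$ in (C.3) gives
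$$\sum_{|j|>N}x_j\le2^{-u}\exp\Big(\sum_{P\in\mathcal P}\lambda_Pt^{\deg P}\Big).$$
We bound the exponent in three parts.

- Points outside $V(I)$ contribute at most $\sum_{e\ge1}2^{-e/2}/e<3/2$.
- Points of $\mathcal S$ of degree at most $2\tau$ contribute at most $4\lambda(\mathcal S)$.
- Each of the at most $\nu$ other points contributes at most $2^{1-(\deg P)/2}\le1/(2\nu)$.

The exponent is thus at most $4\lambda(\mathcal S)+2$. ∎

### C.3 Proof of Theorem 3.4

If $\lambda(\mathcal S)\le u/8+1$, the error in Proposition C.5 is $O(e^{-u/8})$, because $\ln2-\frac12>\frac18$. Also $\nu2^{-N}\le2^{-\tau(u-1)}=O(e^{-u/8})$. Let $\mathcal S_0$ be the set of all points of $V(I)$ of degree at most $N$.

**Case $\lambda(\mathcal S_0)\le u/8$.** Apply Proposition C.5 with $\mathcal S=\mathcal S_0$. By Proposition C.3, including the points of larger degree changes both the probability and the product by $O(\theta+e^{-u/8})$.

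**Case $\lambda(\mathcal S_0)>u/8$.** Since each $\lambda_P\le1$, some $\mathcal S\subset\mathcal S_0$ satisfies $u/8<\lambda(\mathcal S)\le u/8+1$. Then
$$E\le\prod_{P\in\mathcal P}\pi_P\le e^{-u/8}.$$
Success requires that $F$ fail nowhere on $\mathcal P$, so Proposition C.5 gives $\Pr[\langle F\rangle=I]=O(e^{-u/8})$ as well. This proves part 1.

For part 2, the equality $V(F)=V(I)$ means that $F$ fails at no closed point outside $V(I)$. Our estimates at those points used only $r>n$ and no assumption on $V(I)$. Set $\nu=1$, so that $\tau=2$, and combine Proposition C.5 for $\mathcal S=\emptyset$ with the part of Proposition C.3 that concerns points outside $V(I)$. ∎

## Appendix D. Sharpness: Proof of Theorem 3.5

### D.1 Generators of large degree

There are at least $q^{2\sigma}/(4\sigma)$ monic irreducible polynomials of degree $2\sigma$ in $\mathbb F_q[x_1]$. This number is at least $q^\sigma$, because $\sigma\ge5$. Assign distinct such polynomials $p_y$ to the nonzero vectors $y\in\mathbb F_q^\sigma$.

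Put $g_0=x_1\prod_yp_y$, which has degree at most $2\sigma q^\sigma$. By the Chinese remainder theorem, there are $g_1,\dots,g_\sigma\in\mathbb F_q[x_1]$ of smaller degree with
$$g_j\equiv0\pmod{x_1},\qquad g_j\equiv y_j\pmod{p_y}\quad\text{for all }y.$$
Then $\gcd(g_0,\dots,g_\sigma)=x_1$. So $G=(g_0,\dots,g_\sigma,x_2,\dots,x_n)^\top$ generates $\langle x_1,\dots,x_n\rangle$.

Given $A$, restrict the columns that multiply $g_1,\dots,g_\sigma$ to the $x_1$-axis. They are $\sigma$ vectors in a space of dimension $(d+1)r<\sigma$, so they satisfy a linear relation with a coefficient vector $y\ne0$. Then $F$ vanishes at $(\xi,0,\dots,0)$ for each root $\xi$ of $p_y$, and hence $V(F)\ne V(I)$. On the other hand, $E=\prod_{i=r-n}^{r-1}(1-q^{-i})\ge\eta$. ∎

### D.2 Linear entries

The Moore determinant
$$f=(x_1^q-x_1)(x_2^{q^2}-x_2)-(x_2^q-x_2)(x_1^{q^2}-x_1)$$
vanishes exactly where the values of $1,x_1,x_2$ are linearly dependent over $\mathbb F_q$. In particular, it vanishes on every line defined over $\mathbb F_q$.

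Let $\xi$ generate $\mathbb F_{q^3}$ over $\mathbb F_q$, and let $P$ be the closed point of $(\xi,\xi^2,0,\dots,0)$. Its maximal ideal $I$ has generators $p_1,\dots,p_n$ of degree at most three. Since $f(P)\ne0$ and $R_{\le1}$ maps onto $\kappa(P)$, some $v\in R_{\le1}$ satisfies $(vf)(P)=1$. The tuple
$$G=(1-vf,\ fp_1,\dots,fp_n)^\top$$
has degree at most $q^2+q+3$. It generates $I$, because $p_i=p_i(1-vf)+v\,fp_i$.

Put $z=q^{-k}$, and take $k$ so large that $(q^2+q+4)z\le1/2$. There are three ways to fail.

- **Failure at $P$.** The space $U_1$ maps onto $M_P$, so this has probability $1-\pi_P\le z^3$.
- **An extraneous component whose span has dimension at least two.** By Proposition B.4, this has probability $O_q(z^3)$, uniformly in $n$.
- **An extraneous component inside a line defined over $\mathbb F_q$.** On such a line, $F$ equals the first column of $A$. So these $r$ affine-linear polynomials have a common zero. If their linear part has rank $a$, this has probability $q^{a-r}$. Since $\Pr[a<n]\ge q^{n-1-r}=z/q$, the total probability is at most $z-(q-1)z^2/q^2$.

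As $E\le1-z$, we obtain
$$\Pr[\langle F\rangle=I]-E\ge\frac{q-1}{q^2}z^2-O_q(z^3).$$
For a sufficiently large fixed $k$, the right-hand side is a positive constant independent of $n$. ∎
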